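# Ranking with Unbounded Popularity Bias: Minimax Welfare Regret under Unknown Self-Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Popularity bias confounds the feedback from which a recommender learns item quality. The existing welfare guarantee requires the bias to saturate and the recommended slates to satisfy a variability condition. We drop both requirements. We assume instead that an item selected $n$ times has its odds multiplied by $w(n)$, where $w$ is an unknown nondecreasing curve shared by all items. The cost of learning is then governed by $\Phi(T)=\sum_{n<T}1/w(n)$. For every power law, the minimax welfare regret against the optimal dynamic ranker is, up to logarithmic factors, $\Phi(T)+T/\sqrt{\Phi(T)}$ with one slot. It is $\Phi(T)+T^{2/3}$ with two or more slots that need not all be filled. For an arbitrary unbounded curve, sublinear regret is possible with one slot if and only if $\sum_n1/w(n)=\infty$, which is also the condition under which the associated Pólya urn avoids monopoly. Our rankers are personalized, run in polynomial time, and never estimate $w$.

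## 1 Introduction

Processes in which success breeds success are classical models for word frequencies, city sizes and links in networks (Simon, 1955; Barabási and Albert, 1999). Their behavior depends sharply on the strength of the feedback. Suppose an alternative that has been chosen $n$ times is chosen again with weight $w(n)$. By Rubin's theorem, one alternative eventually takes every draw precisely when $\sum_n1/w(n)<\infty$ (Davis, 1990).

A *recommender system* (RS) hosts such a process and must also learn from it. Users favor what others have chosen (Salganik et al., 2006), so their selections mix quality with popularity. Tennenholtz et al. (2023) formalized this as a contextual bandit in which welfare is the quality of the selected items. They showed that item-specific popularity bias can make quality unidentifiable. They also gave an $\tilde O(\sqrt T)$ regret bound under two conditions: the bias saturates after boundedly many selections, and the features vary enough along the slates that the ranker itself chooses. Their ranker discards all data collected before saturation. Yet preferential attachment, which motivates their model, never saturates. About this case they remark only that estimation becomes hard.

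We ask how much self-amplification an RS can withstand. We keep their choice model and welfare objective, and let popularity act through an unknown curve $w$ common to all items. For $w(n)\asymp(1+n)^\beta$, the minimax regret has the following order in $T$.

| Slate | $0<\beta\le\frac13$ | $\frac13<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|---|
| one item | $T^{1-\beta}$ | $T^{(1+\beta)/2}$ | $T/\sqrt{\log T}$ | $T$ |
| up to $M\ge2$ items | $T^{1-\beta}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

The upper and lower bounds differ by at most a factor $\log T$. In the first row the gap is only $\log\log T$ at $\beta=1$, and a constant for $\beta>1$.

Section 2 explains where these rates come from, and Section 3 defines the model. Section 4 gives the lower bounds, two rankers that match them, and the exact threshold for learning with one slot. Proofs are in the appendices.

## 2 Evidence in a Feedback Loop

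Selection counts never decrease, so an item passes through each level of popularity only once. The most popular item is always at a level that no other item has passed. We describe informally the two kinds of evidence that survive this, and one further obstacle.

### 2.1 Skips

Call a round with no selection a *skip*. A very popular item, shown alone, is selected almost regardless of its quality, so the information lies in its skips. An item is skipped about $\Phi(k)$ times before its $k$-th selection, multiplied by a factor that depends only on quality and position. Two items can therefore be compared by their skips up to a common count, even if they reached that count at very different times. There are about $\Phi(T)$ skips in all, which suggests an error of $1/\sqrt{\Phi(T)}$ per round.

### 2.2 Comparisons at Equal Popularity

When two items with equal counts are shown together, popularity cancels. However, a good personalized ranker drives the counts apart, because some items suit more users than others. Keeping them equal costs a constant per round. Doing so for $n$ rounds gives regret of about $n+T/\sqrt n$, which is at best $T^{2/3}$.

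### 2.3 Planning

A ranker can avoid skips by concentrating traffic on few items. Whether this is worth the loss in personalization depends on the absolute level of quality. That level is visible only before an item's first selection. Not knowing it costs about $\Phi(T)$.

## 3 Problem Definition

### 3.1 Setup

There are $N$ items and a horizon $T\ge2$. In round $t$, a user $u_t$ is drawn independently from an unknown distribution. The ranker observes $u_t$ and displays an ordered slate $s_t$ of between $1$ and $M$ distinct items, which occupy the first positions. It then observes the choice $c_t\in s_t\cup\{\emptyset\}$. We also consider *full slates*, where every slate, including those of the benchmark, has exactly $M$ items.

Let $n_t(i)$ be the number of selections of item $i$ before round $t$, and let $S$ be the total number of skips. We write $\sigma(y)=1/(1+e^{-y})$. The letters $c$ and $C$ denote positive universal constants whose values may change.

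### 3.2 User Choice Model

As in Tennenholtz et al. (2023), choices follow a softmax of the sum of quality, rank bias and popularity bias. Item $i$ has quality $q(u,i)$, position $m$ has rank bias $\kappa_m$, and the popularity bias is $\log w(n_t(i))$. Let $\kappa_t(i)$ be the rank bias of the position of $i$ in round $t$. Set $a_t(i)=e^{q(u_t,i)+\kappa_t(i)}$ if $i\in s_t$, and $a_t(i)=0$ otherwise. Given the past, $u_t$ and $s_t$,

$$
P(c_t=i)=\frac{a_t(i)\,w(n_t(i))}{Z_t},\qquad P(c_t=\emptyset)=\frac1{Z_t},\qquad Z_t=1+\sum_j a_t(j)\,w(n_t(j)).
$$

### 3.3 Optimality Criterion

The *welfare* of a ranker is $\mathbb E\sum_{t\le T}q(u_t,c_t)$, where $q(u,\emptyset)=0$. Its *regret* $\mathrm{Reg}(T)$ is the gap to the largest welfare of any ranker on the same instance. The benchmark thus knows $q$, $w$ and the user distribution, and may plan how popularity evolves.

### 3.4 Additional Modeling Assumptions

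**Assumption 1 (Linear Quality).** We have $q(u,i)=\langle x(u,i),\theta^*\rangle\in[0,1]$. The features $x(u,i)\in\mathbb R^d$ are known and have norm at most $1$. The parameter $\theta^*$ is unknown and has norm at most $L$. The rank biases $1\ge\kappa_1\ge\dots\ge\kappa_M\ge-1$ are known.

**Assumption 2 (Shared Popularity Curve).** The unknown function $w$ is a *curve*: it is nondecreasing and $w(0)=1$.

Some link between the biases of different items is needed, by the impossibility theorem of Tennenholtz et al. (2023). We make no assumption on the feature distribution, and $w$ need not be smooth or bounded. Note that an item displayed alone is selected with probability at least $\sigma(-1)>1/4$.

The *skip budget* of a curve is the concave sequence

$$
\Phi_w(k)=\sum_{n=0}^{k-1}\frac1{w(n)} .
$$

We write $\Phi$ for the budget of the true curve.

Fix $N\ge2$, $d\ge4$, $L\ge2$, the rank biases, and a reference curve $W$. The *minimax regret* is

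$$
R_W^*(T)=\inf_{\text{rankers}}\ \sup\ \mathrm{Reg}(T),
$$

where the supremum is over instances with at most $N$ items and $W\le w\le2W$. The remaining uncertainty in the popularity bias, $\log2$, is comparable to the entire range of quality.

## 4 Overcoming Unbounded Popularity Bias

### 4.1 Limits of Identifiability

Each cost described in Section 2 is unavoidable. Recall that $W$ is *regularly varying* with index $\beta$ if $W(\lfloor\lambda n\rfloor)/W(n)\to\lambda^\beta$ for every $\lambda>0$.

**Theorem 1 (Lower Bounds).** *Let $W$ be any curve.*

*(a) If $M=1$, then $R_W^*(T)\ge T/\big(64\sqrt{\Phi_W(T)}\big)$.*

*(b) For every $M$, if $T\ge C$ and $\Phi_W(T)\le T^{2/3}/\log^2T$, then $R_W^*(T)\ge c\,T^{2/3}$.*

*(c) For every $M$, if $W$ is regularly varying with index $\beta\in(0,1)$, then $\liminf_{T}R_W^*(T)/\Phi_W(T)>0$.*

Part (b) is the hardest. We want to raise the quality of the less popular of two items, and hide the change by steepening the curve. The required steepening depends on the path of the two counts, which the ranker can perturb cheaply by redirecting nearly indifferent users. We therefore build the new curve *along the realized path*, each time the leading item enters a new range of counts. The sum of its squared slope changes is bounded on every path. It can thus be absorbed into a random curve that is drawn in advance (Appendix A).

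A second slot does not help if the ranker is forced to fill it.

**Proposition 2 (Full Slates).** *Consider full slates with $N=M=2$ and $\kappa_1>\kappa_2$. If $\sum_n1/w(n)<\infty$, then every ranker has worst-case regret $\Omega(T)$, even if it knows $w$.*

### 4.2 Identifiability Through Duels

Both of our rankers estimate $\theta^*$ from binary comparisons in which $w$ cancels. A *duel* is a pair $(z,o)\in\mathbb R^d\times\mathbb R$. Here $z$ is the winner's feature vector minus the loser's, and $o$ is the corresponding difference of rank biases. Given the duels recorded so far, let

$$
\hat\theta=\arg\min_{\theta:\ |\langle z,\theta\rangle|\le1\text{ for all duels}}\ \frac{\|\theta\|^2}{2L^2}-\sum_{\text{duels}}\log\sigma(\langle z,\theta\rangle+o), \tag{1}
$$

and define

$$
V=L^{-2}I+\sum_{\text{duels}}zz^\top,\qquad \rho(z)=\min\{1,\|z\|_{V^{-1}}\}.
$$

Duels are available even with one slot. Suppose a slate containing $i$ is skipped, and the next user selects $i$. The skip left all counts unchanged, so the two users faced the same popularity. This is a duel between two *users* for one item, and the second user is its winner.

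### 4.3 The Clock Ranker

Duels between users cannot reveal that one item is better than another for everybody. To compare items we use skips as a clock. Let $\mathcal K(i,k)$ be the set of skipped rounds, before the $k$-th selection of $i$, in which $i$ was displayed. Let $K(i,k)$ be its size. Lemma 7 in Appendix E shows that, under any ranker,

$$
\sum_{r\in\mathcal K(i,k)}a_r(i)\approx\Phi(k).
$$

The right side is unknown, but it does not depend on $i$. Dividing by $e^{q(u,i)}$ leaves, on the left, only quality differences between users for the same item. These are what the duels estimate. We therefore define the score

$$
\hat q_k(u,i)=-\log\sum_{r\in\mathcal K(i,k)}\exp\Big(\kappa_r(i)+\operatorname{clip}\langle\hat\theta,\,x(u_r,i)-x(u,i)\rangle\Big),
$$

where clip is the projection onto $[-1,1]$. It estimates $q(u,i)-\log\Phi(k)$.

The ranker takes a parameter $H\ge\max\{\Phi(T),2\}$. The choice $H=T$ is always admissible. Let $\ell=\log(NLH)$ and $\gamma=C_0\sqrt{d\ell}$, for a large universal constant $C_0$. The width of a score is

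$$
\omega_k(u,i)=60\gamma\sqrt{\frac{1+A(u,i)}{K(i,k)}},\qquad A(u,i)=\sum_{\text{past skips }r:\ i\in s_r}\rho\big(x(u_r,i)-x(u,i)\big)^2 .
$$

If $K(i,k)<\gamma^2$, we set $\omega_k=\infty$ and $\hat q_k=0$ instead. A *run* is a sequence of rounds that ends at its first selection.

> **Algorithm 1: Clock Ranker.** Repeat the following for each run.
>
> 1. Compute $\hat\theta$, $V$, the scores and the widths from all earlier runs.
> 2. For each user $u$ and items $i,j$, let $k$ be the smaller of the two items' counts. *Certify* $i\succ_u j$ if $\hat q_k(u,i)-\omega_k(u,i)>\hat q_k(u,j)+\omega_k(u,j)$. Keep all earlier certificates and take the transitive closure.
> 3. Call $i$ *active* for $u$ if $\succ_u$ is acyclic and fewer than $M$ items precede $i$.
> 4. In each round of the run, draw an item $I$ uniformly. Order all items consistently with $\succ_{u_t}$. If $I$ is active, begin with its predecessors and then $I$. Display the first $M$ items. If $\succ_{u_t}$ has a cycle, display a fixed slate instead.
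> 5. Suppose the run ends with $c_t=i$. If round $t-1$ was a skip and $i\in s_{t-1}$, record the duel $\big(x(u_t,i)-x(u_{t-1},i),\ \kappa_t(i)-\kappa_{t-1}(i)\big)$.

Problem (1) is convex, and certificates need only be evaluated for the arriving user, from the stored estimates. The running time is therefore polynomial.

Let $q_{(m)}(u)$ be the $m$-th largest quality for $u$, and let $s_{t,m}$ be the item in position $m$. The *shortfall* of round $t$ is $\Delta_t=\max_{m\le M}\big(q_{(m)}(u_t)-q(u_t,s_{t,m})\big)_+$.

**Theorem 3 (Shortfall of the Clock Ranker).** *Let $N\ge M$, and suppose every displayed item is selected with probability at least $p$. For every curve $w$,*

$$
\mathbb E\sum_{t\le T}\Delta_t\ \le\ \frac{C\,N^{3/2}d\,\ell}{p}\cdot\frac{T}{\sqrt{\Phi(T)}} .
$$

**Corollary 4 (Regret of the Clock Ranker).**

*(a) If $M=1$, then for every curve,*

$$
\mathrm{Reg}(T)\le CN^{3/2}d\,\ell\,\frac{T}{\sqrt{\Phi(T)}}+eN\Phi(T).
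$$

*(b) For full slates of any size, if $\log w\le1$ and $H=T$, then*

$$
\mathrm{Reg}(T)\le CMN^{3/2}d\sqrt T\log(NLT)+120MN\sum_{n<T}\log\frac{w(T)}{w(n)} .
$$

The last sum is $o(T)$ for every bounded curve, and $O(1)$ if the curve saturates. A shared saturating bias thus allows $\tilde O(\sqrt T)$ regret with no variability condition. This covers one-hot features, for which the condition of Tennenholtz et al. (2023) fails because the saturated bias lies in the span of the quality features.

### 4.4 The Balanced Ranker

With a second slot, the ranker can create duels between items and use single-item slates to restore equal counts. Partition all pairs of items into at most $N$ matchings, as in a round-robin tournament.

> **Algorithm 2: Balanced Ranker.** Let $\nu=\lceil(dT)^{2/3}N^{-5/3}\rceil$.
>
> 1. Make $\nu$ passes through the matchings. For each matching:
>    - Display each of its pairs once. Whenever an item is selected, record a duel with that item as the winner.
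>    - Then display each item that was not selected, alone, until it is selected.
> 2. Compute $\hat\theta$. From then on, display $\arg\max_i\langle\hat\theta,x(u_t,i)\rangle$ alone.

**Theorem 5 (Regret of the Balanced Ranker).** *If $M\ge2$, then for every curve,*

$$
\mathrm{Reg}(T)\le CN^{1/3}(dT)^{2/3}\log(NLT)+5N^2+eN\Phi(T).
$$

This ranker needs no information about $w$, however fast $w$ grows.

### 4.5 The Minimax Regret

Here $\tilde\Theta$ hides powers of $\log T$ and constants that do not depend on $T$.

**Theorem 6 (Threshold and Rates).**

*(a) Let $M=1$ and let $W$ be any unbounded curve. Then $R_W^*(T)=o(T)$ if $\sum_n1/W(n)=\infty$, and $R_W^*(T)=\Theta(T)$ otherwise.*

*(b) Let $M\ge2$ and let $W$ be any curve with $W(n)\ge n^\beta$ for some $\beta>1/3$ and all large $n$. Then $R_W^*(T)=\tilde\Theta(T^{2/3})$.*

*(c) If $W$ is regularly varying with positive index, then*

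$$
R_W^*(T)=\begin{cases}\tilde\Theta\big(\Phi_W(T)+T/\sqrt{\Phi_W(T)}\big),&M=1,\\[2pt] \tilde\Theta\big(\Phi_W(T)+T^{2/3}\big),&M\ge2.\end{cases}
$$

*Proof.* Every curve in the class has $\Phi_W/2\le\Phi_w\le\Phi_W$. The upper bounds follow from Corollary 4(a), with $H=2\Phi_W(T)$, and from Theorem 5. For (a), note that $\ell=O(1+\log\Phi_W(T))$, and that $\Phi_W(T)=o(T)$ when $W$ is unbounded. The lower bounds follow from Theorem 1. In (c), if the index is at least $1$, then $\Phi_W(T)=T^{o(1)}$ is the smaller term. If the index is below $1$ and Theorem 1(b) does not apply, then $T^{2/3}\le\Phi_W(T)\log^2T$, so Theorem 1(c) suffices. ∎

## 5 Related Work

**Popularity Bias in RSs.** The choice model and objective come from Tennenholtz et al. (2023). Their bias may depend on the user and the item, but must saturate. Ours is shared, but may grow arbitrarily, so neither model contains the other. Maldonado et al. (2018) analyze logit markets with position bias and power-law popularity when qualities are known. Xu et al. (2024) study contextual bandits in which ratings are mixed linearly with historical ratings through one unknown weight.

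**Bandits with Self-Reinforcement.** The closest algorithmic precedent is Balanced Exploration (Shah et al., 2018). It equalizes the arms' successes and compares the numbers of pulls needed, without knowing the feedback exponent. Both of our rankers build on this idea of comparing at equal counts. That model has one best arm, observed rewards and no contexts, and its bounds are for fixed instances. Zhou et al. (2021) use the summability of $1/w$ to characterize when a platform can lock users into an arm with sublinear payments. In our setting, the same condition is the obstacle to learning. In semiparametric contextual bandits (Krishnamurthy et al., 2018), the confounder is common to all actions in a round. Ours differs across actions and is produced by the ranker's past decisions.

**Preferential Attachment and Conditional Inference.** Lemma 7 is a discrete form of Rubin's exponential embedding (Davis, 1990), which Appendix B uses directly. Removing nuisance parameters by conditioning is classical (Chamberlain, 1980), and Agrawal et al. (2019) use no-purchase events as a reference in stationary logit bandits. Gao et al. (2017) estimate sublinear attachment curves consistently in networks without fitness. Pham et al. (2017) give a method for fitting curve and fitness jointly. Neither considers control or regret.

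## 6 Conclusion

With a shared popularity curve, quality can be learned without saturation and without variability. With one slot, learning fails exactly when the feedback is strong enough to create monopolies. The freedom to show either one item or two removes this barrier, and the regret then stays at $T^{2/3}$ however strong the feedback becomes.

Several questions remain. Our rates are tight in $T$, but we do not claim that the dependence on $N$ and $d$ is optimal. The lower bound of order $\Phi_W(T)$ is proved only for regularly varying curves. For full slates with $M\ge2$, we treat bounded curves and give an impossibility result when $1/w$ is summable, which leaves the curves in between open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi (2019). MNL-Bandit: a dynamic learning approach to assortment selection. *Operations Research*.
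- A.-L. Barabási, R. Albert (1999). Emergence of scaling in random networks. *Science*.
- N. Bingham, C. Goldie, J. Teugels (1987). *Regular Variation*. Cambridge University Press.
- G. Chamberlain (1980). Analysis of covariance with qualitative data. *Review of Economic Studies*.
- B. Davis (1990). Reinforced random walk. *Probability Theory and Related Fields*.
- F. Gao, A. van der Vaart, R. Castro, R. van der Hofstad (2017). Consistent estimation in general sublinear preferential attachment trees. arXiv:1706.07607.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
- F. Maldonado, P. Van Hentenryck, G. Berbeglia, F. Berbeglia (2018). Popularity signals in trial-offer markets with social influence and position bias. *European Journal of Operational Research*.
- T. Pham, P. Sheridan, H. Shimodaira (2017). PAFit: an R package for the non-parametric estimation of preferential attachment and node fitness in temporal complex networks. arXiv:1704.06017.
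- M. Salganik, P. Dodds, D. Watts (2006). Experimental study of inequality and unpredictability in an artificial cultural market. *Science*.
- V. Shah, J. Blanchet, R. Johari (2018). Bandit learning with positive externalities. arXiv:1802.05693.
- H. Simon (1955). On a class of skew distribution functions. *Biometrika*.
- G. Tennenholtz, N. Merlis, M. Mladenov, R. Axtell, C. Boutilier (2023). Ranking with popularity bias: user welfare under self-amplification dynamics. arXiv:2305.18333.
- L. Xu, L. Wang, H. Xie, M. Zhou (2024). Contextual bandit with herding effects: algorithms and recommendation applications. arXiv:2408.14432.
- T. Zhou, J. Liu, C. Dong, J. Deng (2021). Incentivized bandit learning with self-reinforcing user preferences. *ICML*.

## A Proof of Theorem 1

All instances below have two items, at most two user types, and one-hot features for the (type, item) pairs. They therefore satisfy Assumption 1. We use Lemmas 7–10 of Appendix E, and the *misallocation*

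$$
\Lambda=\sum_{t\le T}\mathbb 1\{c_t\ne\emptyset\}\big(q_{(1)}(u_t)-q(u_t,c_t)\big).
$$

### A.1 Part (a)

Take one user type, $w=W$ and $\varepsilon=1/(4\sqrt{\Phi_W(T)})$. The two instances have qualities $(\frac12+\varepsilon,\frac12)$ and $(\frac12,\frac12+\varepsilon)$.

By Lemma 10(a), centered at the displayed item, the KL divergence of one round is at most $\varepsilon^2$ times the skip probability. By the chain rule and Lemma 7(a), the total divergence is at most $2e\Phi_W(T)\varepsilon^2<1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Hence, in one of the instances, the worse item is displayed at least $T/4$ times in expectation. It is then selected at least $T/16$ times in expectation.

Compare with the ranker that always shows the better item, and drive both rankers by the same uniform random variables. Since $w$ is nondecreasing, induction shows that this comparator obtains a selection whenever the learner does. The regret is therefore at least $\varepsilon T/16$. ∎

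### A.2 Part (b)

Fix a small constant $\eta>0$. All $o(1)$ terms refer to $T\to\infty$ and are uniform in $W$. Put

$$
b=\lceil T^{2/3}\rceil,\qquad J=\lceil T^{1/3}\rceil,\qquad\varepsilon=\eta T^{-1/3}.
$$

**Step 1: two worlds.** A user has type $\mathsf B$ with probability $1/24$, and type $\mathsf A$ otherwise. In world 0,

$$
q(\mathsf A,\cdot)=\left(\tfrac34,\tfrac14\right),\qquad q(\mathsf B,\cdot)=\left(\tfrac12,\tfrac12-\tfrac\varepsilon2\right).
$$

In world 1, the quality of item 2 is larger by $\varepsilon$ for both types.

In both worlds the curve is random. Let $\xi_0,\dots,\xi_{J-1}$ be independent, with $6J\xi_m\sim\mathrm{Gamma}(3,1)$. Let $h$ be continuous, with $h(0)=0$ and slope $\xi_m$ on $[m,m+1]$. Set

$$
w(n)=W(n)\exp h(\min\{n/b,J\}).
$$

This is a curve with $w\ge W$. Since $\mathbb E h(J)=1/2<\log2$, a Chernoff bound gives $w\le2W$ except with probability $e^{-cJ}$. Let $P_0$ and $P_1$ be the laws of the observed history in the two worlds, averaged over the curve.

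**Step 2: low regret separates the worlds.** Suppose a ranker has regret at most $\eta^2T^{2/3}$ on every instance in the class. By Lemma 8, in both worlds and for large $T$,

$$
\mathbb E\Lambda\le\eta^2T^{2/3}+2e\Phi_W(T)+Te^{-cJ}\le2\eta^2T^{2/3}. \tag{2}
$$

A wrong selection by a type-$\mathsf B$ user adds $\varepsilon/2$ to $\Lambda$, so there are at most $4\eta T$ of them in expectation. Consider the number of selections of item 1 by type-$\mathsf B$ users. Its mean is at least $T/24-4\eta T-\mathbb ES$ under $P_0$, and at most $4\eta T$ under $P_1$. Therefore

$$
\mathrm{TV}(P_0,P_1)\ge\tfrac1{24}-8\eta-o(1). \tag{3}
$$

**Step 3: a compensating curve.** *Phase* $m$ consists of the rounds with $mb\le\max_i n_t(i)<(m+1)b$. Let $\tau_m$ be its first round. The slope $\xi_m$ has no effect before phase $m$, so we may draw it at time $\tau_m$.

Write $y_t=n_t(2)/b$. Along any history, define

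$$
\alpha_0=0,\qquad\alpha_m=\min\{y_{\tau_m},\ \alpha_{m-1}+\tfrac13\}.
$$

This sequence is nondecreasing and satisfies $\alpha_m\le m/3$. Define $G$, linear between integers, by

$$
G(0)=0,\qquad G(m+1)=1+G(\alpha_m).
$$

The restriction of $G$ to $[0,m+1]$ is determined at time $\tau_m$. Let $D_m$ be the slope of $G$ on $[m,m+1]$. Then $D_0=1$, and $D_m=G(\alpha_m)-G(\alpha_{m-1})$ for $m\ge1$. By induction, all slopes are nonnegative.

By Cauchy–Schwarz, $D_m^2\le\frac13\int_{\alpha_{m-1}}^{\alpha_m}(G')^2$ for $m\ge1$. Summing over the phases reached gives $\sum D_m^2\le1+\frac13\sum D_m^2$. Hence, on every history,

$$
\sum_mD_m^2\le2. \tag{4}
$$

Also, $G\le1$ on $[0,1]$ and $G(y)\le1+G(y/3)$, so $G\le C\log T$.

Let $Q$ be the law of the history in world 1 when the slope drawn at time $\tau_m$ is $\xi_m+\varepsilon D_m$ in place of $\xi_m$. This law serves only as an intermediate point between $P_0$ and $P_1$.

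**Step 4: $Q$ is close to $P_1$.** The two processes differ only in the conditional laws of the slopes. The chain rule, Lemma 10(b) and (4) give

$$
\mathrm{KL}(Q\|P_1)\le\tfrac12(6J\varepsilon)^2\,\mathbb E_Q\sum_mD_m^2\le C\eta^2.
$$

Hence $\mathrm{TV}(Q,P_1)\le C\eta$.

**Step 5: $Q$ is close to $P_0$.** Condition on $\xi$. Relative to world 0, the process $Q$ shifts the logits of items 1 and 2 by $\varepsilon G(n_t(1)/b)$ and $\varepsilon(1+G(y_t))$, respectively. Both shifts lie in $[0,C\varepsilon\log T]$, which is contained in $[0,1]$ for large $T$. Write the second shift minus the first as $\varepsilon R_t$.

Let $\zeta$ be the first round by whose start item 2 has been selected more than $b/3$ times within a single phase. Consider a round $t<\zeta$ in phase $m$. Then $\alpha_m=y_{\tau_m}$ and $y_t\in[\alpha_m,\alpha_m+\frac13]$. Since $y_{\tau_m}\le m/3$, we also have $n_t(1)/b\in[m,m+1]$. By the definition of $G$,

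$$
R_t=\big[G(m+1)-G(n_t(1)/b)\big]+\big[G(y_t)-G(\alpha_m)\big]\in[0,\ D_m+D_m'].
$$

Here $D_m'$ is the rise of $G$ over the range covered by $y_t$ in phase $m$ before $\zeta$. These ranges have disjoint interiors and length at most $1/3$. Cauchy–Schwarz and (4) thus give $\sum(D_m')^2\le1$. A phase contains at most $2b$ selections before $\zeta$, so

$$
\sum_{t<\zeta,\ t\le T}R_t^2\le12b+6S.
$$

Apply Lemma 10(a), centered at the shift of a displayed item. The divergence of round $t$ is at most $\varepsilon^2R_t^2$, plus $C\varepsilon^2\log^2T$ times the skip probability. By Lemma 7(a), the divergence from $P_0$ to $Q$ of the histories stopped at $\zeta$ is at most

$$
C\varepsilon^2\big(b+\Phi_W(T)\log^2T\big)\le C\eta^2 .
$$

Coupling the stopped histories gives $\mathrm{TV}(P_0,Q)\le C\eta+P_0(\zeta\le T)$.

It remains to bound the last probability. Suppose that $\zeta\le T$, $S\le b/2$ and $\Lambda\le b/12$. The part of the offending phase before $\zeta$ then has at most $2b$ rounds. At most $b/6$ of its selections of item 2 are by type $\mathsf A$, since each adds $1/2$ to $\Lambda$. So some window of $2b$ rounds contains more than $b/6$ users of type $\mathsf B$, which is twice the mean. This has probability at most $Te^{-cb}$. By Markov's inequality and (2),

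$$
P_0(\zeta\le T)\le24\eta^2+o(1).
$$

Steps 4 and 5 give $\mathrm{TV}(P_0,P_1)\le C\eta+o(1)$. For small $\eta$ and large $T$, this contradicts (3). ∎

### A.3 Part (c)

We use two standard facts (Bingham et al., 1987, §1.5). The convergence $W(\lfloor\lambda T\rfloor)/W(T)\to\lambda^\beta$ is uniform on compact subsets of $(0,\infty)$. Moreover, $\Phi_W(T)\sim T/((1-\beta)W(T))$.

There are two equally likely types, and type $i$ has *favorite* item $i$. Let $\varepsilon=\eta/W(T)$, for a constant $\eta>0$ chosen below. Consider two instances.

- **Low.** The favorite has quality $\varepsilon$ and the other item has quality $0$. The curve is $w(0)=1$ and $w(n)=2W(n)$ for $n\ge1$.
- **High.** All qualities are larger by $\log2$, and $w=W$.

The weights $a_t(i)w(n_t(i))$ agree in the two instances, except that an item with count zero has half the weight in Low. So every outcome is at least as likely in Low, except for an item's first selection, which is at least half as likely. Hence $P_{\rm High}\le4P_{\rm Low}$ as measures on histories.

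Suppose the regret is $o(T/W(T))$ on both instances along some sequence of horizons. Let $Y$ be the number of rounds in which the user does not select her favorite. In Low, comparing with the ranker that always shows the favorite gives $\mathrm{Reg}(T)\ge\varepsilon(\mathbb EY-2e\Phi_W(T))$. Thus $\mathbb EY=o(T)$ in Low, and therefore also in High.

From now on we work in High. The count $n_t(i)$ differs from the number of earlier type-$i$ users by at most $Y$. So $\max_{i,t}|n_t(i)-t/2|=o(T)$ in probability.

Fix $\delta\in(0,\frac12)$. Call a round $t\ge\delta T$ *regular* if both counts are within $\delta t/2$ of $t/2$ and the favorite is displayed alone. When the counts satisfy this condition, the two popularity weights are within a constant factor of each other. Any other slate then leads to a selection of the non-favorite with probability bounded away from zero. Consequently, all but $o(T)$ of the rounds $t\ge\delta T$ are regular, in expectation.

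Put $g=e^{-\kappa_1}/2$. The skip probability in a regular round is at least

$$
(1-o(1))\,\frac{g}{W(T)}\left(\frac{(1+\delta)t}{2T}\right)^{-\beta}.
$$

For fixed $\delta$ this expression is $O(1/W(T))$, so omitting $o(T)$ rounds changes its sum by $o(\Phi_W(T))$. Summing over $t$ and then letting $\delta\to0$ gives

$$
\mathbb ES\ge(2^\beta-o(1))\,g\,\Phi_W(T).
$$

The ranker that always shows item 1 alone has $a_t(1)\ge1/g$. By Lemma 7(a), it has at most $g\Phi_W(T)$ skips in expectation. Every selection is worth between $\log2$ and $\log2+\varepsilon$, so

$$
\mathrm{Reg}(T)\ge\left(\frac{(2^\beta-1)\,g\log2}{1-\beta}-\eta-o(1)\right)\frac T{W(T)} .
$$

For small $\eta$, this is a contradiction. ∎

## B Proof of Proposition 2

Take one user type, with qualities $(1,0)$ or $(0,1)$. By symmetry, we may assume that the qualities are $(1,0)$ and that the ranker puts item 2 on top in round 1 with probability at least $1/2$. Let $v_m=e^{\kappa_m}$.

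We embed the process in continuous time. Skips arrive as a Poisson process of rate $1$. The item in position $m$ gains *exposure* at rate $v_m$. Item $i$ receives its $k$-th selection when its exposure reaches $\sum_{n<k}E_{i,n}e^{-q(i)}/w(n)$, where the $E_{i,n}$ are independent standard exponentials. By memorylessness, the sequence of events has the law given in Section 3.2. Let $X_i<\infty$ be the sum of the whole series.

The comparator always puts item 1 on top. At every time, this maximizes the exposure of item 1 and minimizes that of item 2. Under the learner, the $k$-th selection of item 1 therefore comes no earlier, and after at least as many other events. So on every sample path the comparator's welfare is at least the learner's.

Suppose the learner starts with item 2 on top. Consider the event that nothing happens under that slate before time $1$, and that

$$
0<\frac{X_2}{v_2}-\frac{X_1}{v_1}<1-\frac{v_2}{v_1}.
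$$

This event has positive probability, because $(E_{1,0},E_{2,0})$ has a positive density on $(0,\infty)^2$.

On this event, the comparator's item 1 reaches exposure $X_1$ before item 2 reaches $X_2$. It therefore takes all but finitely many rounds. Under the learner, all rounds occur by time $X_2/v_2$. Until then, the exposure of item 1 is at most $v_2+v_1(X_2/v_2-1)<X_1$, so item 1 is selected finitely often. Both finite numbers are bounded by random variables that depend on neither $T$ nor the learner. The regret is thus $\Omega(T)$. ∎

## C Proofs of Theorem 3 and Corollary 4

Let $\mathcal F_t$ be the history through round $t$. Let $A_t$, $\rho_t$ and the active set $\mathcal A_t(u)$ be those in force in round $t$. They are $\mathcal F_{t-1}$-measurable. Both $\rho_t$ and $\mathcal A_t(u)$ are nonincreasing in $t$. Step 4 of the algorithm guarantees

$$
P(c_t=i\mid\mathcal F_{t-1},u_t=u)\ge\frac pN\,\mathbb 1\{i\in\mathcal A_t(u)\}. \tag{5}
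$$

**Step 1: the duels are valid.** Let the process continue after round $T$, so that every run ends. Within a run, the counts $n(i)$ are fixed and the (user, slate) pairs are drawn independently from a fixed law $\mu$.

Consider the outcome in which the run ends with $(u,s)$ skipping and then $(u',s')$ selecting $i$. Given the earlier rounds of the run, its density with respect to $\mu\otimes\mu$ is

$$
\frac{a(u',s',i)\,w(n(i))}{Z(u,s)\,Z(u',s')},
$$

where $a$ and $Z$ are as in Section 3.2. Only the factor $a(u',s',i)$ changes when the two pairs are exchanged.

Reveal the earlier rounds of the run, the item $i$, and the last two pairs in a uniformly random order. If $i$ belongs to both slates, the conditional probability that $(u',s')$ made the selection is

$$
\frac{a(u',s',i)}{a(u,s,i)+a(u',s',i)}=\sigma\big(\langle x(u',i)-x(u,i),\theta^*\rangle+\kappa'-\kappa\big).
$$

Here $\kappa$ and $\kappa'$ are the rank biases of $i$ in $s$ and $s'$. So the duels are valid in the sense of Lemma 9.

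**Step 2: the widths are valid.** Let $\mathcal G$ be the intersection of three events:

- the event of Lemma 7(b);
- the event of Lemma 9, with $\delta=1/H$;
- the event $S\le eNH^2$.

By Lemma 7(a) and Markov's inequality, $P(\mathcal G)\ge1-4/H$. There are at most $S$ duels. So on $\mathcal G$, if $C_0$ is large enough, we always have $\|\hat\theta-\theta^*\|_V\le\gamma$.

Fix an item $i$ and a count $k$ that it has reached. Write $K=K(i,k)$ and $X=\sum_{r\in\mathcal K(i,k)}a_r(i)$, so that $K/e\le X\le e^2K$. Apply Lemma 7(b) just after the $k$-th selection of $i$. For large $C_0$, it gives

$$
\Phi(k)\le C(K+\ell),\qquad\text{and}\qquad|\log X-\log\Phi(k)|\le\gamma/\sqrt K\quad\text{if }K\ge\gamma^2. \tag{6}
$$

Suppose $K\ge\gamma^2$. With $\theta^*$ in place of $\hat\theta$, the score would be exactly $q(u,i)-\log X$. Using $\hat\theta$ changes the $r$-th exponent by at most $\gamma\,\rho(x(u_r,i)-x(u,i))$. All exponents lie in $[-2,2]$, where each partial derivative of log-sum-exp is at most $e^4/K$. By Cauchy–Schwarz, the score changes by at most $e^4\gamma\sqrt{A(u,i)/K}$.

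Combining this with (6), on $\mathcal G$ we have, for all $u$,

$$
\big|\hat q_k(u,i)-q(u,i)+\log\Phi(k)\big|\le\omega_k(u,i)
$$

whenever the width is finite. In particular, all certificates are correct. The first part of (6) also gives, whether or not $K\ge\gamma^2$,

$$
\min\{1,\omega_k(u,i)\}\le C\gamma\sqrt{\frac{1+A(u,i)}{1+\Phi(k)}} . \tag{7}
$$

**Step 3: from widths to shortfall.** Work on $\mathcal G$. The item $i$ displayed in position $m$ has fewer than $m$ predecessors, so it is active. Suppose $q(u_t,i)<q_{(m)}(u_t)$. Then one of the $m$ best items, say $j$, comes after $i$ in the chosen order, so $j\succ_{u_t}i$ is not certified. Item $j$ is also active, because fewer than $m$ items are strictly better than it.

With $k=\min\{n_t(i),n_t(j)\}$, it follows that

$$
q_{(m)}(u_t)-q(u_t,i)\le q(u_t,j)-q(u_t,i)\le\min\{1,\ 2\omega_k(u_t,i)+2\omega_k(u_t,j)\}.
$$

By (7), $\Delta_t\le C\gamma\sqrt{(1+U_t)\,U_t'}$ on $\mathcal G$, where

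$$
U_t=\sum_{i\in\mathcal A_t(u_t)}A_t(u_t,i),\qquad U_t'=\sum_{j\in\mathcal A_t(u_t)}\frac1{1+\Phi(n_t(j))}.
$$

We bound the means of $U_t$ and $U_t'$ without conditioning on $\mathcal G$.

**Step 4: the mean of $U_t$.** Let $r<t$ be a skip with $i\in s_r$. For every $u$, monotonicity gives

$$
\mathbb 1\{i\in\mathcal A_t(u)\}\,\rho_t\big(x(u_r,i)-x(u,i)\big)^2\le\mathbb 1\{i\in\mathcal A_{r+1}(u)\}\,\rho_{r+1}\big(x(u_r,i)-x(u,i)\big)^2.
$$

Integrate over the user distribution. By (5), the integral of the right side is at most

$$
\frac Np\,\mathbb E\Big[\mathbb 1\{c_{r+1}=i\}\,\rho_{r+1}\big(x(u_r,i)-x(u_{r+1},i)\big)^2\ \Big|\ \mathcal F_r\Big].
$$

When $c_{r+1}=i$, the algorithm records a duel with exactly this difference of features, up to sign. Sum over $r$ and $i$, and use that $u_t$ is independent of $\mathcal F_{t-1}$. Inequality (9) of Lemma 9, Jensen's inequality and Lemma 7(a) yield

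$$
\mathbb EU_t\le\frac Np\,\mathbb E\big[2d\log(1+4L^2S/d)\big]\le\frac{CN\gamma^2}p.
$$

**Step 5: the mean of $U_t'$.** Fix an item $j$ and a round $t\ge2$. Let $n=n_t(j)$, let $\pi=P(j\in\mathcal A_t(u_t)\mid\mathcal F_{t-1})$, and let $\Gamma=\sum_{r<t}P(c_r=j\mid\mathcal F_{r-1})$. By (5) and monotonicity, $\Gamma\ge(t-1)p\pi/N$.

A Bernoulli variable $\chi$ satisfies $\mathbb Ee^{-\chi}\le e^{-\mathbb E\chi/2}$, so $\mathbb Ee^{\Gamma/2-n}\le1$. Since $\Gamma/(n+1)\le2(1+e^{\Gamma/2-n})$, we obtain $\mathbb E[\Gamma/(n+1)]\le4$.

By concavity and $n+1\le t$, we have $1+\Phi(n)\ge\Phi(n+1)\ge(n+1)\Phi(t)/t$. Therefore

$$
\mathbb E\frac{\pi}{1+\Phi(n)}\le\frac{t}{\Phi(t)}\cdot\frac{4N}{p(t-1)}\le\frac{8N}{p\,\Phi(t)}.
$$

Summing over $j$ gives $\mathbb EU_t'\le8N^2/(p\,\Phi(t))$. This also holds for $t=1$.

**Step 6: summation.** By Cauchy–Schwarz,

$$
\mathbb E\Delta_t\le\frac{CN^{3/2}\gamma^2}{p\sqrt{\Phi(t)}}+\frac4H .
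$$

Concavity gives $\Phi(t)\ge t\Phi(T)/T$, so $\sum_{t\le T}\Phi(t)^{-1/2}\le2T/\sqrt{\Phi(T)}$. Since $H\ge\sqrt{\Phi(T)}$, Theorem 3 follows. ∎

**Proof of Corollary 4.** For (a), take $p=1/4$, note that $\Lambda\le\sum_t\Delta_t$, and apply Lemma 8.

For (b), every displayed item is selected with probability at least $e^{-1}/(1+Me^3)$. So we may take $p=1/(60M)$. Also, $\Phi(T)\ge T/e$.

Let $F$ be the expected utility of a round in which position $m$ has quality $y_m\in[0,1]$, popularity bias $f_m$ and selection probability $\pi_m$. Then

$$
\frac{\partial F}{\partial f_m}=\pi_m(y_m-F)\in[-1,1],\qquad\frac{\partial F}{\partial y_m}=\pi_m(1+y_m-F)\in[0,2\pi_m].
$$

Under any ranker, an item is displayed at a given count at most $1/p$ times in expectation. Now evaluate every round as if all popularity biases were $\log w(T)$. By the first derivative bound, this changes the welfare of any ranker by at most $(N/p)\sum_{n<T}\log(w(T)/w(n))$.

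With these frozen biases, and for $v\in[0,1]$, the inequality $F\ge v$ is equivalent to

$$
w(T)\sum_m(y_m-v)e^{y_m}e^{\kappa_m}\ge v.
$$

The map $y\mapsto(y-v)e^y$ is nondecreasing on $[0,1]$. By the rearrangement inequality, $F$ is therefore maximized by the $M$ best items in decreasing order. By the second derivative bound, the learner's slate loses at most $2\Delta_t$ against that slate. Apply Theorem 3, and add the freezing error once for the learner and once for the benchmark. ∎

## D Proof of Theorem 5

Every item is selected exactly once per matching, so each pair is displayed with equal counts. Given the user, and given that the slate $(i,j)$ is not skipped, item $i$ wins with probability

$$
\sigma\big(\langle x(u,i)-x(u,j),\theta^*\rangle+\kappa_1-\kappa_2\big).
$$

Thus the duels are valid in the sense of Lemma 9.

For the analysis, let the first stage run to completion even if it passes round $T$. A matching takes at most $N/2+4N$ rounds in expectation. The first stage therefore contributes at most $5\nu N^2$ to $\mathbb E\Lambda$. It produces at most $\nu N^2\le dTN^2$ duels. By Lemma 9, with probability at least $1-1/T$, we have $\|\hat\theta-\theta^*\|_V\le\bar\gamma$, where $\bar\gamma^2=Cd\log(NLT)$.

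Take a fresh user $u$, and let $\rho_{ij}=\rho(x(u,i)-x(u,j))$ for the final matrix $V$. On the event above, the recommended item falls short of the best by at most $\bar\gamma\max_{i,j}\rho_{ij}$. Since $\rho$ is subadditive,

$$
\rho_{ij}^2\le\frac2N\sum_l(\rho_{il}^2+\rho_{jl}^2)\le\frac4N\sum_{k<l}\rho_{kl}^2 .
$$

Each pair was displayed $\nu$ times. Each display was to a fresh user, at a time when $V$ was no larger than its final value, and produced a duel with probability at least $1/4$. By (9),

$$
\nu\,\mathbb E\sum_{k<l}\rho_{kl}^2\le8d\log(1+4L^2\nu N^2/d)\le C\bar\gamma^2.
$$

Consequently,

$$
\mathbb E\Lambda\le5\nu N^2+\frac{C\bar\gamma^2T}{\sqrt{N\nu}}+1 .
$$

Substitute the value of $\nu$ and apply Lemma 8. ∎

## E Useful Lemmas

**Lemma 7 (Clock).** *Let $X_t(i)=\sum_{r<t}a_r(i)\mathbb 1\{c_r=\emptyset\}$. The following hold under any ranker.*

*(a) $\mathbb EX_t(i)=\mathbb E\Phi(n_t(i))$. In particular, $\mathbb ES\le eN\Phi(T)$.*

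*(b) Let $H\ge\max\{\Phi(T),2\}$ and $\ell=\log(NLH)$. With probability at least $1-2/H$, for all $i$ and all $t\le T+1$,*

$$
|X_t(i)-\Phi(n_t(i))|\le C\big(\sqrt{\ell X_t(i)}+\ell\big).
$$

*Proof.* Condition on the past, $u_r$ and $s_r$. The process $X(i)$ increases by $a_r(i)$ with probability $1/Z_r$. The process $\Phi(n(i))$ increases by $1/w(n_r(i))$ with probability $a_r(i)w(n_r(i))/Z_r$. Both therefore have the compensator $B_t=\sum_{r<t}a_r(i)/Z_r$. Every skip adds at least $1/e$ to $\sum_iX(i)$, and $n_{T+1}(i)\le T$. This proves (a).

For (b), let $Y$ be either process. Its increments lie in $[0,e^2]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$
\exp\big(\lambda(Y_t-B_t)-e^2\lambda^2B_t\big)
$$

is a supermartingale whenever $|\lambda|\le e^{-2}$.

Apply Ville's maximal inequality to both processes, all items, and $\lambda=\pm e^{-2}2^{-j}$ for integers $0\le j\le\log_2(NH^2)$. With probability at least $1-1/H$, all of these satisfy $|Y_t-B_t|\le e^2|\lambda|B_t+C\ell/|\lambda|$ for all $t$. By Markov's inequality, with probability at least $1-1/H$, every item has $B_{T+1}\le NH^2$.

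On both events, the best $\lambda$ in the grid gives $|Y_t-B_t|\le C(\sqrt{\ell B_t}+\ell)$. Taking $Y=X(i)$ shows that $B_t\le2X_t(i)+C\ell$. The triangle inequality completes the proof. ∎

**Lemma 8 (Regret and Misallocation).** *If single-item slates are allowed, every ranker satisfies $|\mathrm{Reg}(T)-\mathbb E\Lambda|\le eN\Phi(T)$.*

*Proof.* The realized welfare is $\sum_tq_{(1)}(u_t)-\Lambda$, minus a term in $[0,S]$. By Lemma 7(a), the welfare of any ranker is $T\,\mathbb Eq_{(1)}(u)-\mathbb E\Lambda$, minus a term in $[0,eN\Phi(T)]$. Showing the best item alone gives $\Lambda=0$. So the optimal welfare is $T\,\mathbb Eq_{(1)}(u)$, minus a term in the same interval. ∎

Call a sequence of duels *valid* if, for some filtration, the $k$-th duel is $(z_k,o_k)=y_k(\tilde z_k,\tilde o_k)$, where $(\tilde z_k,\tilde o_k)$ is predictable and the sign $y_k$ equals $1$ with conditional probability $\sigma(\langle\tilde z_k,\theta^*\rangle+\tilde o_k)$. All duels in this paper satisfy $\|z\|\le2$, $|\langle z,\theta^*\rangle|\le1$ and $|o|\le2$.

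**Lemma 9 (Duels).** *Let $\hat\theta_k$ and $V_k$ be computed from the first $k$ duels of a valid sequence. With probability at least $1-\delta$, for all $k$,*

$$
\|\hat\theta_k-\theta^*\|_{V_k}^2\le C\big(1+\log(1/\delta)+d\log(1+4L^2k/d)\big). \tag{8}
$$

*Moreover, for every sequence of duels,*

$$
\sum_{j\le k}\min\big\{1,\|z_j\|^2_{V_{j-1}^{-1}}\big\}\le2d\log(1+4L^2k/d). \tag{9}
$$

*Proof.* Inequality (9) is Lemma 11 of Abbasi-Yadkori et al. (2011). Their Theorem 1 and Lemma 10 give the following. If the variables $\eta_j$ are conditionally centered and $|\eta_j|\le1$, then with probability at least $1-\delta$, for all $k$,

$$
\Big\|\sum_{j\le k}\eta_j\tilde z_j\Big\|^2_{V_k^{-1}}\le2\log(1/\delta)+d\log(1+4L^2k/d).
$$

Take $\eta_j=\mathbb 1\{y_j=1\}-\sigma(\langle\tilde z_j,\theta^*\rangle+\tilde o_j)$. The gradient of the objective in (1) at $\theta^*$ is $g=\theta^*/L^2-\sum_j\eta_j\tilde z_j$, and $\|\theta^*/L^2\|_{V_k^{-1}}\le1$.

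The feasible set is convex and contains $\theta^*$. On it, the Hessian of the objective is at least $\sigma'(3)V_k$. Comparing the objective at $\hat\theta_k$ and $\theta^*$ gives $\|\hat\theta_k-\theta^*\|_{V_k}\le2\|g\|_{V_k^{-1}}/\sigma'(3)$, which proves (8). ∎

**Lemma 10 (Divergences).**

*(a) Let $P$ be a distribution on a finite set, and let $P'\propto Pe^{h}$. If $|h-h_0|\le1$ for a constant $h_0$ (the center), then $\mathrm{KL}(P\|P')\le\mathbb E_P(h-h_0)^2$.*

*(b) If $\Gamma\sim\mathrm{Gamma}(3,1)$ and $s\ge0$, then $\mathrm{KL}(\Gamma+s\,\|\,\Gamma)\le s^2/2$.*

*Proof.* (a) With $g=h-h_0$, the divergence is $\log\mathbb Ee^g-\mathbb Eg\le\mathbb E(e^g-1-g)\le\mathbb Eg^2$.

(b) The divergence is $s-2\,\mathbb E\log(1+s/\Gamma)$. Use $\log(1+y)\ge y-y^2/2$ for $y\ge0$, together with $\mathbb E\Gamma^{-1}=\mathbb E\Gamma^{-2}=1/2$. ∎
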